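# The Maximal Symmetric Group of Deep Multi-head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when two deep multi-head softmax attention networks compute the same function. Tran et al. (2025) answered this question for one layer, assuming agreement at every sequence length. We treat any depth, widths and numbers of heads, with arbitrary linear skip connections. Under three explicit linear-algebraic conditions on one network, its outputs at a single sequence length determine its weights up to head permutations and changes of basis. Nothing is assumed about the weights of the competing network. Moreover, no shallower network computes the same function, and no network of equal depth does so with a narrower layer or fewer heads. Four tokens always suffice. Without skip connections three suffice, which is optimal at every depth. We also classify all fibers of deep single-head softmax attention on three or more tokens, settling a case left open by Konda (2026a).

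## 1 Introduction

A model that takes network weights as input should treat two weight vectors alike when they compute the same function. Designing such a model requires a complete list of weight symmetries. For a single multi-head attention, Tran et al. (2025, Theorem 3.2) proved that the list consists of head permutations and changes of basis inside each head, provided both sets of weights are nondegenerate.

That theorem cannot be applied layer by layer to a stack. Only the last output is observed, and a change in one layer might be undone by later layers. Hidden sequences may also be confined to a nonlinear subset, on which distinct heads could become dependent. Shahverdi et al. (2026) record the identifiability of deep multi-head softmax attention, without skip connections or normalization, as an open problem. We prove identifiability for these networks and for their versions with skip connections.

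### 1.1 Background

**Multi-head attention.** Tokens are row vectors, and softmax acts on rows. A multi-head attention maps a sequence $Y$ to $\sum_i\operatorname{softmax}(YA_iY^\top)YB_i$, where
$$A_i=W^{(Q,i)}\big(W^{(K,i)}\big)^\top/\sqrt{D_k},\qquad B_i=W^{(V,i)}W^{(O,i)}.\tag{1}$$
We work with $A_i$ and $B_i$ until Section 4.

**Deep attention networks.** A *network* $\theta$ of depth $n$ consists of real matrices $A_{\ell,i}$ of size $D_{\ell-1}\times D_{\ell-1}$ and $B_{\ell,i},R_\ell$ of size $D_{\ell-1}\times D_\ell$, for $1\le\ell\le n$ and $1\le i\le h_\ell$. On an input $X\in\mathbb R^{L\times D_0}$ it computes $Y^{(0)}=X$ and
$$Y^{(\ell)}=Y^{(\ell-1)}R_\ell+\sum_{i=1}^{h_\ell}P_{\ell,i}\,Y^{(\ell-1)}B_{\ell,i},\qquad P_{\ell,i}=\operatorname{softmax}\!\big(Y^{(\ell-1)}A_{\ell,i}Y^{(\ell-1)\top}\big).\tag{2}$$
Its output is $F_\theta(X)=Y^{(n)}$. Its *shape* consists of $n$, the widths $D_\ell$ and the head counts $h_\ell$. The network is *plain* if every $R_\ell$ is zero, and *residual* if every $R_\ell$ is the identity.

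Each $Y^{(\ell)}$ is real-analytic in $X$ and equivariant under permutations of the tokens. The symbol $\equiv$ denotes equality for all $X$ of a fixed length $L$.

### 1.2 Contribution

1. We prove an independence theorem for heads at any depth, valid for all values of the weights (Theorem 3.1).
2. We deduce that a reduced network is determined by its function among all networks of its shape, and that this shape is minimal (Theorem 3.3). This gives the maximal symmetric group (Theorem 4.2).
3. We show that two tokens do not suffice, and that without our spanning condition no fixed length suffices (Proposition 3.4).
4. We describe every fiber of deep single-head softmax attention for $L\ge3$ (Corollary 3.5).

**Organization.** Section 2 reviews earlier work. Section 3 states the main results, and Section 4 expresses them in terms of query, key, value and output weights. All proofs are in the appendices.

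## 2 Related Work

**One attention layer.** The theorem of Tran et al. (2025) was extended to positional encodings by Tran et al. (2026). Kim & Kim (2026) and Sarangi et al. (2026) showed that three tokens determine one multi-head layer. For plain reduced networks, we show that this number does not grow with depth.

**Deep attention.** Henry et al. (2025) found the generic fibers of deep single-head attention without softmax, and conjectured the normalized case. Konda (2026a) proved the conjecture for analytic normalizers and $L\ge2$. Konda (2026b) reports a concurrent proof for softmax by Amarel et al. The conjecture concerns one head per layer, where all value matrices collapse into one product. For multi-head stacks, Sarangi et al. (2026) determine the individual layers when hidden responses are observed. We use the output alone.

**Decoders.** Konda (2026b) proved identifiability of causal LLaMA-style decoders. That proof uses normalization and skip connections to separate the layers at large input norm. Its theorem does not cover the networks (2), and ours does not cover those decoders.

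**Methods.** Konda (2026b) treats exponentials of scores as independent coordinates, and isolates heads by residues and iterated residues along softmax denominators. We use both devices. The added difficulty here is that scores contain the exponentials of earlier layers. We handle it with the theorem of Ax (1971) and an induction on quadratic relations between tokens. Identifying deep networks through complex singularities goes back to Fefferman (1994). Combining two networks into one follows Vlačić & Bölcskei (2019). The final linear algebra is modeled on minimal realization theory (Kalman, 1963).

## 3 Maximal Symmetric Group of Deep Multi-head Attention

Except in Proposition 3.4, we fix a length $L$ and assume:
$$L\ge4,\quad\text{or}\quad L=3\text{ and all networks considered are plain.}\tag{$\star$}$$

Two heads of one layer with $P_{\ell,i}\equiv P_{\ell,j}$ can be replaced by the single head $(A_{\ell,i},B_{\ell,i}+B_{\ell,j})$. A network is *merged* if it has no such pair.

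A square matrix $M$ *vanishes on* a subspace $V$ if $uMv^\top=0$ for all $u,v\in V$. Put $U_0=W_0=\mathbb R^{D_0}$. Recursively, call head $i$ of layer $\ell$ *active* if $A_{\ell,i}$ does not vanish on $U_{\ell-1}$, and set
$$U_\ell=\sum_{i\text{ active}}U_{\ell-1}B_{\ell,i},\qquad W_\ell=W_{\ell-1}R_\ell+\sum_iW_{\ell-1}B_{\ell,i}.$$
Then $U_\ell\subseteq W_\ell$, and the rows of $Y^{(\ell)}$ lie in $W_\ell$.

A real quadratic form in a sequence with rows $y_a$ can be written as $q=\sum_{a\le b}y_aM_{ab}y_b^\top$. Its *cross blocks* are the matrices $M_{ab}$ and $M_{ba}:=M_{ab}^\top$ for $a<b$. For example, $M$ is the $(1,2)$ cross block of
$$\Delta_\ell(M)=\big(y^{(\ell)}_1-y^{(\ell)}_3\big)M\big(y^{(\ell)}_2-y^{(\ell)}_3\big)^\top.$$

**Theorem 3.1 (Independence of heads at every depth).** *Consider a merged network, and let $0\le\ell\le n$.*

1. *If quadratic forms $q_0,\dots,q_\ell$ satisfy $\sum_{k\le\ell}q_k(Y^{(k)})\equiv0$, then every cross block of $q_\ell$ vanishes on $U_\ell$.*
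2. *If all heads of layers $1,\dots,\ell$ are active and $\Delta_\ell(M)\equiv0$, then $M$ vanishes on $W_\ell$.*

**Remark 1.** Suppose one plain layer with distinct $A_i$ has zero output. Part 1, applied to $y_1y_2^\top$, gives $U_1=0$. Hence $B_i=0$ whenever $A_i\ne0$, and then also for a head with $A_i=0$. This recovers Theorem 3.1 of Tran et al. (2025). At greater depth we need quadratic relations, because the next layer's scores are quadratic.

**Definition 3.2.** A network is *reduced* if:

- **(a)** in each layer, the $A_{\ell,i}$ are nonzero and pairwise distinct, and the $B_{\ell,i}$ are nonzero;
- **(b)** for $\ell<n$, the rows of $B_{\ell,1},\dots,B_{\ell,h_\ell}$ together span $\mathbb R^{D_\ell}$;
- **(c)** for $\ell>1$, only $u=0$ satisfies $uA_{\ell,i}=uA_{\ell,i}^\top=0$ and $uB_{\ell,i}=0$ for all $i$.

No condition is placed on the skip matrices.

**Theorem 3.3 (Functional equivalence of deep multi-head attention).** *Let $\theta$ be reduced, and let $\bar\theta$ be any network with the same input and output widths. Suppose $F_\theta=F_{\bar\theta}$ on a nonempty open subset of $\mathbb R^{L\times D_0}$.*

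1. *We have $\bar n\ge n$. If $\bar n=n$, then $\bar h_\ell\ge h_\ell$ and $\bar D_\ell\ge D_\ell$ for all $\ell$. In particular, if $\bar\theta$ is also reduced, the two shapes are equal.*
2. *If the shapes are equal, there are permutations $\tau_\ell\in\mathcal S_{h_\ell}$ and matrices $G_\ell\in\operatorname{GL}_{D_\ell}(\mathbb R)$, with $G_0=I$ and $G_n=I$, such that*
$$\bar A_{\ell,\tau_\ell(i)}=G_{\ell-1}^{-1}A_{\ell,i}G_{\ell-1}^{-\top},\qquad\bar B_{\ell,\tau_\ell(i)}=G_{\ell-1}^{-1}B_{\ell,i}G_\ell,\qquad\bar R_\ell=G_{\ell-1}^{-1}R_\ell G_\ell.\tag{3}$$

*Conversely, (3) implies $F_\theta=F_{\bar\theta}$ on all inputs of every length.*

**Remark 2 (Role of the assumptions).** Equal score matrices or a zero value matrix allow a head to be deleted. In a plain network, failure of (b) or (c) allows a hidden coordinate to be deleted after a change of basis. A plain layer whose only score matrix is zero makes all tokens equal, and so hides all later score matrices. For constant width $D$ with $D_k,D_v\le D\le h_\ell D_v$, the weights in (1) satisfy (a)–(c) outside a proper algebraic subset. This includes the usual choice $h_\ell D_v=D$.

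**Proposition 3.4 (Sharpness).**

1. *At every depth there are two reduced plain networks of equal shape that agree for $L=2$ but are not related by (3).*
2. *For every $L$ there is a network that vanishes on all inputs of length at most $L$, but not on all inputs. It can be chosen to satisfy (a), (c), and the weakening of (b) in which the rows of $R_\ell$ are also counted.*

For one head per layer we can describe the degenerate fibers too. Write $S_A(Y)=\operatorname{softmax}(YAY^\top)Y$. After its value matrices are multiplied out, a plain single-head network has the form
$$F(X)=(S_{A_n}\circ\dots\circ S_{A_1})(X)\,T.$$
Let $m\in\{0,\dots,n\}$ be the largest index for which $A_1,\dots,A_m$ are all nonzero.

**Corollary 3.5 (All single-head fibers).** *Let $L\ge3$. The tuples $(A_1,\dots,A_n,T)$ and $(\bar A_1,\dots,\bar A_n,\bar T)$ define the same function at length $L$ if and only if either $T=\bar T=0$, or $T=\bar T$, $m=\bar m$ and $A_\ell=\bar A_\ell$ for all $\ell\le m$.*

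Konda (2026a) classified these fibers for two tokens, for depth two, and under further conditions on the score matrices. That paper leaves open deeper stacks that mix skew-symmetric score matrices with other singular ones.

## 4 Weight Space of a Deep Attention Network and Group Action

Fix a shape and head dimensions $D_k,D_v$. The weight space $\mathcal U$ consists of the skip matrices and the four factors in (1) for every head.

**Definition 4.1 (Group action).** Let
$$\mathcal G=\prod_{\ell=1}^{n-1}\operatorname{GL}_{D_\ell}(\mathbb R)\times\prod_{\ell=1}^n\Big(\big(\operatorname{GL}_{D_k}(\mathbb R)\times\operatorname{GL}_{D_v}(\mathbb R)\big)^{h_\ell}\rtimes\mathcal S_{h_\ell}\Big).$$
An element consists of matrices $G_\ell$, a pair $(J,J')$ for each head, and permutations $\tau_\ell$. With $G_0=I$ and $G_n=I$, it sends $R_\ell$ to $G_{\ell-1}^{-1}R_\ell G_\ell$. It moves head $i$ of layer $\ell$ to position $\tau_\ell(i)$ and replaces its weights by
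$$\big(G_{\ell-1}^{-1}W^{(Q)}J,\ \ G_{\ell-1}^{-1}W^{(K)}J^{-\top},\ \ G_{\ell-1}^{-1}W^{(V)}J',\ \ J'^{-1}W^{(O)}G_\ell\big).$$

**Theorem 4.2 (Maximal symmetric group).** *Let $\omega\in\mathcal U$ define a reduced network with $\operatorname{rank}A_{\ell,i}=D_k$ and $\operatorname{rank}B_{\ell,i}=D_v$ for all heads. Under $(\star)$, an element $\bar\omega\in\mathcal U$ computes the same function at length $L$ if and only if it lies in the $\mathcal G$-orbit of $\omega$. If both networks are residual, every $G_\ell$ must be the identity.*

**Remark 3.** The case $n=1$, $R_1=\bar R_1=0$ contains Theorem 3.2 of Tran et al. (2025). For residual stacks, Theorem 4.2 says that depth creates no symmetries beyond those of the separate layers.

## 5 Conclusion

We determined the maximal symmetric group of reduced multi-head attention networks of any depth. The outputs on four tokens suffice, and for plain networks the optimal number is three. We have not settled whether three tokens suffice with skip connections. Masks, normalization and feed-forward sublayers lie outside our model.

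## References

- S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. Amer. Math. Soc.* 1, 449–463, 1950.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 252–268, 1971.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 507–555, 1994.
- N. W. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. *ICLR*, 2025. arXiv:2408.17221.
- R. E. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control* 1, 152–192, 1963.
- S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.
- P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.
- S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron and N. Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
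- V. Shahverdi, G. L. Marchetti, G. Bökman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.
- V.-H. Tran et al. Equivariant neural functional networks for transformers. *ICLR*, 2025. arXiv:2410.04209.
- V.-H. Tran et al. Functional equivalence in attention: a comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.
- V. Vlačić and H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.

## Appendix A. Independence of Heads at Every Depth

We prove Theorem 3.1 by induction on $\ell$. For $\ell=0$, both parts follow by comparing coefficients of polynomials in $X$. Fix $\ell\ge1$ and assume the theorem for $\ell-1$.

### A.1 Scores and perturbations

Write $A_i,B_i,R$ for the matrices of layer $\ell$, and $y_a$ for the rows of $Y^{(\ell-1)}$. Abbreviate $U_{\ell-1},W_{\ell-1},\Delta_{\ell-1}$ to $U,W,\Delta$. By equivariance, an identity valid for all $X$ remains valid when the token labels are permuted. We call this *relabeling*.

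The *scores* of head $i$ are
$$s_{i,ab}=y_aA_i(y_b-y_a)^\top=\log\frac{(P_{\ell,i})_{ab}}{(P_{\ell,i})_{aa}}.$$
Scores of earlier layers are defined in the same way. Since the network is merged, relabeling gives $s_{i,ab}\not\equiv s_{j,ab}$ for $i\ne j$ and $a\ne b$.

Call active heads $i,j$, possibly equal, *partners* if $s_{i,12}+s_{j,21}\equiv0$. Call $X$ *generic* if:

- $s_{i,ab}(X)\ne s_{j,ab}(X)$ whenever $i\ne j$ and $a\ne b$;
- $s_{i,12}(X)+s_{j,21}(X)\ne0$ whenever $i,j$ are active and not partners.

Generic inputs are dense by analyticity, so an identity proved for them holds for all $X$.

Let $\mathcal T$ be the complex span of the matrices $\xi^\top\eta$ with $\xi,\eta\in U$. Put $\langle A,\Theta\rangle=\operatorname{tr}(A\Theta^\top)$, so that $\langle A,\xi^\top\eta\rangle=\xi A\eta^\top$. A *perturbation* is a family $\Theta=(\Theta_{ab})_{a\ne b}$ in $\mathcal T$ with $\Theta_{ba}=\Theta_{ab}^\top$. Set $w_{i,aa}=1$ and
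$$w_{i,ab}=e^{s_{i,ab}+\langle A_i,\Theta_{ab}\rangle},\qquad Z_{i,a}=\sum_bw_{i,ab},\qquad N_{i,a}=\sum_bw_{i,ab}y_b,\qquad H_{i,a}=\frac{N_{i,a}}{Z_{i,a}}.$$
Let $Y^{(\ell)}(\Theta)$ have rows $y_aR+\sum_iH_{i,a}B_i$. Then $Y^{(\ell)}(0)=Y^{(\ell)}$, and inactive heads do not depend on $\Theta$.

Choose $\xi,\eta\in U$ with $\xi A_i\eta^\top\ne0$ and $\eta A_i\xi^\top\ne0$ for all active $i$. This is possible because these are finitely many nonzero polynomials on $U\times U$. Unless stated otherwise, we use the perturbations
$$\Theta_{ab}=t_{ab}\,\xi^\top\eta\quad(a<b),\qquad t_{ba}:=t_{ab}\in\mathbb C.\tag{4}$$
For an active head we then have $w_{i,ab}=\exp(s_{i,ab}+\gamma_{i,ab}t_{ab})$, with $\gamma_{i,ab}$ real, nonzero and independent of $X$.

Let $i$ be active, let $a\in\{1,2\}$, and let the $t_{ab}$ with $b\ne3$ be real. We solve $Z_{i,a}=0$ by taking
$$t_{a3}=\frac1{\gamma_{i,a3}}\Big(\log\Big(1+\sum_{b\notin\{a,3\}}w_{i,ab}\Big)+\pi\sqrt{-1}-s_{i,a3}\Big).\tag{5}$$
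At this point $\partial Z_{i,a}/\partial t_{a3}=\gamma_{i,a3}w_{i,a3}\ne0$, and
$$N_{i,a}=(y_a-y_3)+\sum_{b\notin\{a,3\}}w_{i,ab}(y_b-y_3).\tag{6}$$

### A.2 Auxiliary lemmas

We use the following theorem of Ax (1971). *If $f_1,\dots,f_p\in\mathbb C[[x_1,\dots,x_d]]$ have no constant term and are linearly independent over $\mathbb Q$, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p}\big)\ge p+\operatorname{rank}(\partial f_j/\partial x_k).$$

**Lemma A.1.** *Suppose $\sum_{k\le\ell}q_k(Y^{(k)})\equiv0$. Then $q_\ell(Y^{(\ell)}(\Theta))=q_\ell(Y^{(\ell)})$ for every $X$ and every perturbation $\Theta$ at which no $Z_{i,a}$ vanishes. Here $\Theta$ need not have the form (4).*

*Proof.* Let $\Lambda$ be the additive group of functions generated by the scores of layers $1,\dots,\ell$. It is finitely generated and torsion-free, so it has a basis $\sigma_1,\dots,\sigma_r$. Let $x_1,\dots,x_d$ be the entries of $X$.

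All scores vanish to second order at $X=0$. Hence $x_1,\dots,x_d,\sigma_1,\dots,\sigma_r$ are linearly independent over $\mathbb Q$, and their Jacobian has rank $d$. By Ax's theorem, $\mathbb C(x,\sigma,e^x,e^\sigma)$ has transcendence degree at least $2d+r$. By (2), each $\sigma_j$ lies in $\mathbb C(x,e^\sigma)$. Thus the $2d+r$ functions $x,e^x,e^\sigma$ are algebraically independent. In particular,
$$\mathcal R=\mathbb C[x][e^{\pm\sigma_1},\dots,e^{\pm\sigma_r}]$$
is a Laurent polynomial ring over $\mathbb C[x]$.

We claim that there is a homomorphism $\chi:\Lambda\to\mathbb C$ sending $s_{i,ab}$ to $\langle A_i,\Theta_{ab}\rangle$ and all earlier scores to zero. Consider an integer relation among the scores, with coefficient $m_{i,ab}$ on $s_{i,ab}$. It is a relation among quadratic forms in $Y^{(0)},\dots,Y^{(\ell-1)}$. The last of these forms has cross blocks
$$M_{ab}=\sum_i\big(m_{i,ab}A_i+m_{i,ba}A_i^\top\big),$$
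which vanish on $U$ by induction. Therefore
$$\sum_i\sum_{a\ne b}m_{i,ab}\langle A_i,\Theta_{ab}\rangle=\sum_{a<b}\langle M_{ab},\Theta_{ab}\rangle=0,$$
and $\chi$ is well defined.

It follows that $e^\lambda\mapsto e^{\chi(\lambda)}e^\lambda$, for $\lambda\in\Lambda$, defines an automorphism of $\mathcal R$ over $\mathbb C[x]$. Use (2) to write the assumed relation in terms of $x$ and the exponentials of the scores. Clear the softmax denominators and apply the automorphism. This fixes the exponentials of the earlier layers and replaces $e^{s_{i,ab}}$ by $w_{i,ab}$. Dividing by the resulting denominators gives
$$q_\ell\big(Y^{(\ell)}(\Theta)\big)+\sum_{k<\ell}q_k\big(Y^{(k)}\big)=0.\qquad\square$$

**Lemma A.2.** *Let $X$ be generic and let $i,j$ be active.*

1. *Solve $Z_{i,1}=0$ by (5), and let all variables except $t_{13}$ be real. On a dense open set of their values, no other denominator $Z_{k,a}$ vanishes.*
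2. *Solve $Z_{i,1}=Z_{j,2}=0$ by (5), and let all variables except $t_{13},t_{23}$ be real. If $L\ge4$, or if $i,j$ are not partners, the same conclusion holds.*

*Proof.* Each denominator is analytic in the free real variables, so it suffices to show that it is not identically zero. Denominators of inactive heads are positive. So are those of rows $a\ge4$, and in part 1 those of row 2.

Consider $Z_{k,1}$ for active $k\ne i$. In the free coordinates $u_b=w_{i,1b}>0$, $b\notin\{1,3\}$, we have
$$Z_{k,1}=1+\sum_bc_bu_b^{\kappa_b}+C\Big(1+\sum_bu_b\Big)^\mu,\qquad c_b=e^{s_{k,1b}-\kappa_bs_{i,1b}},$$
where $\kappa_b,\mu$ are nonzero reals and $C\ne0$. If this vanishes identically, differentiation gives
$$c_b\kappa_bu_b^{\kappa_b-1}=-C\mu\Big(1+\sum_{b'}u_{b'}\Big)^{\mu-1}.$$
Letting $u_b\to0$ forces $\kappa_b=1$, and then $\mu=1$. Comparing coefficients gives $C=-1$ and $c_b=1$. Hence $s_{k,1b}(X)=s_{i,1b}(X)$, contrary to genericity. The same argument treats $Z_{k,2}$ for $k\ne j$ in part 2.

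It remains to consider $Z_{k,3}$ for active $k$. In part 1 it depends nontrivially on $t_{23}$. In part 2 with $L\ge4$ it depends nontrivially on $t_{34}$.

So let $L=3$ in part 2. The only free variable is $t=t_{12}$. Put $\alpha=\gamma_{i,12}$, $\beta=\gamma_{j,21}$, $u=w_{i,12}$ and $u'=w_{j,21}$. By (5),
$$Z_{k,3}=1+C(1+u)^\mu+C'(1+u')^\nu.$$
Here $\mu,\nu$ are nonzero reals, and $C,C'$ are positive multiples of $e^{\pi\mu\sqrt{-1}}$ and $e^{\pi\nu\sqrt{-1}}$ respectively. Suppose $Z_{k,3}$ vanishes identically. Differentiating gives
$$C\mu\alpha\,u(1+u)^{\mu-1}=-C'\nu\beta\,u'(1+u')^{\nu-1}.\tag{7}$$
Taking logarithmic derivatives gives
$$\alpha+(\mu-1)\frac{\alpha u}{1+u}=\beta+(\nu-1)\frac{\beta u'}{1+u'},$$
which extends to an identity of meromorphic functions of $t\in\mathbb C$.

If $\mu=1$ or $\nu=1$, then $\mu=\nu=1$ and $\alpha=\beta$. In that case $C,C'<0$, and the two sides of (7) have opposite signs.

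Otherwise $1+u$ and $1+u'$ have the same complex zeros. This forces $(\beta,s_{j,21})=\pm(\alpha,s_{i,12})$. The minus sign is excluded by genericity, since $i,j$ are not partners. The plus sign gives $1+Cr^\mu+C'r^\nu=0$ for all $r>1$, which is impossible for $\mu,\nu\ne0$. $\square$

**Lemma A.3.** *Suppose $\sum_{k\le\ell}q_k(Y^{(k)})\equiv0$, and let $M_{ab}$ be the cross blocks of $q_\ell$. Then $\Delta(B_iM_{ab}B_j^\top)\equiv0$ for all $a\ne b$ and all active $i,j$.*

*Proof.* First suppose that $L\ge4$ or that $i,j$ are not partners. By relabeling, it suffices to treat $K=B_iM_{12}B_j^\top$.

Fix a generic $X$ and a point given by Lemma A.2(2). Keep the real variables fixed, and let $t_{13},t_{23}$ vary nearby in $\mathbb C$. Then $Z_{i,1},Z_{j,2}$ are local holomorphic coordinates.

Each term of $q_\ell(Y^{(\ell)}(\Theta))$ contains at most two of the vectors $H_{k,a}$. The only term with both vanishing denominators is $H_{i,1}KH_{j,2}^\top$. By Lemma A.1 the sum is constant, so its Laurent coefficient of $Z_{i,1}^{-1}Z_{j,2}^{-1}$ is zero. Thus
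$$N_{i,1}KN_{j,2}^\top=0,\tag{8}$$
with the numerators given by (6). By density, (8) holds for all values of the free real variables.

**Case 1: $L\ge4$.** Differentiate (8) in $t_{14}$ and then in $t_{12}$. This gives $(y_4-y_3)K(y_1-y_3)^\top=0$. Relabeling gives $\Delta(K)\equiv0$.

In the remaining cases $L=3$ and the network is plain. We first record that, at every level $k$, differences of rows of $Y^{(k)}$ lie in $U_k$. This is clear for $k=0$. If it holds for the input of a layer, then for an inactive head the number $(y_a-y_{a'})A_iy_b^\top$ does not depend on $b$. That head therefore outputs the same row for every token. For an active head, a difference of output rows is a combination of differences of input rows, multiplied by $B_i$. This proves the claim.

Together with the induction hypothesis, the claim gives two facts for any matrix $K$:

- $\Delta(K)\equiv0$ if and only if $K$ vanishes on $U$.
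- If $(y_1-y_3)K(y_1-y_3)^\top\equiv0$, then $K+K^\top$ vanishes on $U$. We then call $K$ *skew on $U$*.

Put $e=y_1-y_3$ and $f=y_2-y_3$.

**Case 2: $L=3$ and $i,j$ are not partners.** Equation (8) reads
$$eKf^\top+w_{i,12}\,fKf^\top+w_{j,21}\,eKe^\top+w_{i,12}w_{j,21}\,fKe^\top=0.$$
The four terms are exponentials in $t_{12}$ with rates $0,\alpha,\beta,\alpha+\beta$, where $\alpha=\gamma_{i,12}$ and $\beta=\gamma_{j,21}$ are nonzero.

If $\alpha+\beta\ne0$, the term of rate $0$ gives $eKf^\top=0$. If $\alpha+\beta=0$, the term of rate $\beta$ gives $eKe^\top\equiv0$, so $K$ is skew on $U$. The terms of rate $0$ then give
$$\big(1-\exp(s_{i,12}+s_{j,21})\big)\,eKf^\top=0,$$
and the first factor is nonzero at generic $X$. In both situations $\Delta(K)\equiv0$.

**Case 3: $L=3$ and the heads are partners.** Partnership is symmetric, by relabeling. A head $i$ has at most one partner $i^*$, because the network is merged. By induction, $A_i+A_{i^*}^\top$ vanishes on $U$. Hence, for every perturbation,
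$$w_{i,ab}\,w_{i^*,ba}=1.\tag{9}$$
Set $K^i_{ab}=B_iM_{ab}B_{i^*}^\top$, so that $K^{i^*}_{ba}=(K^i_{ab})^\top$. We must show that these matrices vanish on $U$.

Let $y_0$ be the mean of $y_1,y_2,y_3$. Put $v_a=y_a-y_0$ and $g_{i,a}=H_{i,a}-y_0$. These vectors lie in the complexification of $U$. Row $a$ of $Y^{(\ell)}(\Theta)$ equals
$$z+\sum_{i\text{ active}}g_{i,a}B_i,$$
where $z$ depends on neither $a$ nor $\Theta$. By equivariance, $z$ is unchanged when the rows of $X$ are permuted. Case 2 removes all products between different rows except those of partners, so
$$q_\ell\big(Y^{(\ell)}(\Theta)\big)=\sum_a\varphi_a+\sum_{a<b}\sum_ig_{i,a}K^i_{ab}\,g_{i^*,b}^\top.\tag{10}$$
Here and below, sums involving $K^i$ run over heads that have a partner. Each $\varphi_a$ is a polynomial in the vectors $g_{k,a}$ of row $a$, and its coefficients depend on $X$ only through $z$.

*Step 1: each $K^i_{ab}$ is skew on $U$.* Take a generic $X$ and a point given by Lemma A.2(1). The Laurent coefficient of $Z_{i,1}^{-1}$ in (10) is zero. The contribution of $\varphi_1$ to it does not depend on $t_{23}$. The only other contribution is
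$$NK^i_{12}\,g_{i^*,2}^\top+NK^i_{13}\,g_{i^*,3}^\top,\qquad N=e+uf,\quad u=w_{i,12}.$$
Using (9) and $w_{i,13}=-(1+u)$, we compute
$$g_{i^*,2}=v_3+\frac N{1+u+u\,w_{i^*,23}},\qquad g_{i^*,3}=v_2-\frac N{u+(1+u)\,w_{i^*,32}}.$$
Therefore
$$\frac{\partial}{\partial t_{23}}\left(\frac{NK^i_{12}N^\top}{1+u+u\,w_{i^*,23}}-\frac{NK^i_{13}N^\top}{u+(1+u)\,w_{i^*,32}}\right)=0.$$
By density, this holds for all $u>0$ and all real $t_{23}$. Letting $u\to0$ gives $eK^i_{13}e^\top=0$, so $K^i_{13}$ is skew on $U$. Relabeling gives the same for all $a\ne b$.

*Step 2: separating the rows.* In this step $X$ and $\Theta$ are arbitrary. Let $\{a,b,c\}=\{1,2,3\}$. By (9), both $g_{i,a}-v_c$ and $g_{i^*,b}-v_c$ are multiples of $(v_a-v_c)+w_{i,ab}(v_b-v_c)$. Their pairing under the skew form $K^i_{ab}$ is therefore zero, which gives
$$g_{i,a}K^i_{ab}\,g_{i^*,b}^\top=g_{i,a}K^i_{ab}v_c^\top+g_{i^*,b}K^{i^*}_{ba}v_c^\top.$$
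Thus (10) equals $\psi_1+\psi_2+\psi_3$, where $\psi_a$ involves only the weights of row $a$, and
$$\psi_1=\varphi_1+\sum_ig_{i,1}\big(K^i_{12}v_3^\top+K^i_{13}v_2^\top\big).$$

Given any $(\Theta_{12},\Theta_{13})$, we can choose $\Theta_{23}$ so that no denominator of row 2 or row 3 vanishes. Indeed, each active one is a nonconstant entire function of $\Theta_{23}$. The sum $\psi_1+\psi_2+\psi_3$ is constant by Lemma A.1, and $\psi_1$ does not involve $\Theta_{23}$. Hence, for every $X$, the function $\psi_1$ extends to an entire function of $(\Theta_{12},\Theta_{13})\in\mathcal T^2$.

*Step 3: exchanging two tokens.* Let $X$ be generic and let $\Theta$ have the form (4). Let $X'$ be $X$ with its first two rows exchanged. With $y_a$ still evaluated at $X$, put
$$\Theta'_{12}=(y_1-y_2)^\top(y_1-y_2)-\Theta_{12},\qquad\Theta'_{13}=(y_1-y_2)^\top(y_3-y_2)+\Theta_{13}-\Theta_{12}.$$
These matrices lie in $\mathcal T$. At $(X',\Theta')$, the first row of each head $k$ has weights
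$$1,\qquad1/w_{k,12},\qquad w_{k,13}/w_{k,12}$$
on the tokens $y_2,y_1,y_3$ respectively. Thus every $g_{k,1}$ takes the same value at $(X',\Theta')$ as at $(X,\Theta)$. So does $\varphi_1$, since $z$ is unchanged. Subtracting the two values of $\psi_1$ shows that
$$\sum_ig_{i,1}K^i_{13}(y_2-y_1)^\top$$
extends to an entire function of $(t_{12},t_{13})$.

Its residue at a point given by Lemma A.2(1) must vanish. Hence $(e+uf)K^i_{13}(y_2-y_1)^\top=0$ for a dense set of $u>0$. Letting $u\to0$ gives
$$(y_1-y_3)K^i_{13}(y_2-y_1)^\top\equiv0.$$
The $(1,2)$ cross block of this form is $K^i_{13}$, which therefore vanishes on $U$ by induction. Relabeling completes the proof. $\square$

### A.3 Proof of Theorem 3.1

For part 1, let $M$ be a cross block of $q_\ell$. By Lemma A.3 and induction, $B_iMB_j^\top$ vanishes on $U$ for all active $i,j$. This says that $M$ vanishes on $U_\ell$.

For part 2, Lemma A.3 and the induction hypothesis for part 2 show that every $B_iMB_j^\top$ vanishes on $W$. The vectors $H_{i,a}$ lie in the complexification of $W$. So Lemma A.1, applied to $\Delta_\ell(M)\equiv0$, reduces to
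$$\sum_i(H_{i,1}-H_{i,3})B_iMR^\top(y_2-y_3)^\top+\sum_i(y_1-y_3)RMB_i^\top(H_{i,2}-H_{i,3})^\top+\Delta(RMR^\top)=0.\tag{11}$$
Taking the residue at a point given by Lemma A.2(1) yields $N_{i,1}B_iMR^\top(y_2-y_3)^\top=0$. Letting the free weights in (6) tend to zero gives $\Delta(B_iMR^\top)\equiv0$. By induction, $B_iMR^\top$ vanishes on $W$.

Relabeling gives $\Delta_\ell(M^\top)\equiv0$, so the same argument shows that $RMB_i^\top$ vanishes on $W$. Now (11) gives $\Delta(RMR^\top)\equiv0$, and $RMR^\top$ vanishes on $W$ too. These four statements say that $M$ vanishes on $W_\ell$. $\square$

## Appendix B. Maximal Symmetric Group

### B.1 The joint network

Let $\theta$ be reduced, and let $\bar\theta$ have the same input width and depth $\bar n\le n$. Run the two networks side by side on $X$. This is a network of depth $n$ with hidden sequences $[\,Y^{(\ell)}\mid\bar Y^{(\ell)}\,]$, where the second block is empty for $\ell>\bar n$. It is plain if both networks are plain. We write its vectors as pairs $(u,\bar u)$, identifying an input vector $u$ with $(u,u)$.

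A head of $\theta$ has score form $uAv^\top$ and value map $(u,\bar u)\mapsto(uB,0)$. A head of $\bar\theta$ has score form $\bar u\bar A\bar v^\top$ and value map $(u,\bar u)\mapsto(0,\bar u\bar B)$.

In each layer, group the heads into *classes* with identical attention matrices, and merge each class. From now on, $U_\ell$, $W_\ell$ and $\Delta_\ell$ refer to this merged joint network.

For any head we have $\Delta_{\ell-1}(A_i)=s_{i,12}-s_{i,13}-s_{i,32}$, which depends only on its attention matrix. Theorem 3.1 therefore gives:

> **(†)** Score forms in one class of layer $\ell$ agree on $U_{\ell-1}$. If all classes of the network are active, they agree on $W_{\ell-1}$.

**Lemma B.1.** *In each layer, the heads of $\theta$ lie in distinct active classes. For $\ell\ge1$, the projection of $U_\ell$ to the first factor is the span of the rows of the $B_{\ell,i}$. It is therefore $\mathbb R^{D_\ell}$ for $\ell<n$, and nonzero for $\ell=n$.*

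*Proof.* The first projection of $U_0$ is onto. Suppose that of $U_{\ell-1}$ is onto. By (a), the score forms of the heads of $\theta$ in layer $\ell$ are nonzero and pairwise distinct on $U_{\ell-1}$. By (†), their classes are active and distinct.

The class of head $i$ has value map
$$(u,\bar u)\mapsto(uB_{\ell,i},\ \bar uC_{\ell,i}),\tag{12}$$
where $C_{\ell,i}$ is the sum of the matrices $\bar B_{\ell,j}$ in that class. All other classes have zero first component. This determines the first projection of $U_\ell$, and (b) continues the induction. $\square$

### B.2 Proof of Theorem 3.3

If (3) holds, induction gives $\bar Y^{(\ell)}=Y^{(\ell)}G_\ell$ at every length. This proves the converse. For the other statements, analyticity gives $F_\theta\equiv F_{\bar\theta}$.

**Step 1: depth.** Suppose $\bar n<n$. Apply Theorem 3.1(1) to the relation
$$y_1^{(n)}y_2^{(n)\top}-\bar y_1^{(\bar n)}\bar y_2^{(\bar n)\top}\equiv0.$$
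The identity matrix vanishes on $U_n$, so $U_n=0$. This contradicts Lemma B.1.

**Step 2: heads and widths.** Let $\bar n=n$, and put $V_\ell=U_\ell$. Let $M$ be the matrix of the bilinear form $(u-\bar u)(v-\bar v)^\top$ at level $n$. Since the outputs agree, $\Delta_n(M)\equiv0$. Theorem 3.1 gives
$$V_n\subseteq\{(u,u):u\in\mathbb R^{D_n}\}.\tag{13}$$

We show by downward induction that $V_\ell$ contains no nonzero vector $(u,0)$. This holds for $\ell=n$ by (13). Assume it for some $\ell\ge1$.

Suppose the class of head $i$ in layer $\ell$ contains no head of $\bar\theta$. Then (12) and Lemma B.1 put $(uB_{\ell,i},0)$ in $V_\ell$ for every $u$. This forces $B_{\ell,i}=0$, contrary to (a).

So we can choose a head $\tau_\ell(i)$ of $\bar\theta$ in that class. The map $\tau_\ell$ is injective, and hence $\bar h_\ell\ge h_\ell$. By (†),
$$uA_{\ell,i}v^\top=\bar u\bar A_{\ell,\tau_\ell(i)}\bar v^\top\qquad\text{for all }(u,\bar u),(v,\bar v)\in V_{\ell-1}.\tag{14}$$

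Now let $(u,0)\in V_{\ell-1}$. By (12) and the induction hypothesis, $uB_{\ell,i}=0$ for all $i$. The first projection of $V_{\ell-1}$ is onto, so (14), used in each argument, gives $uA_{\ell,i}=uA_{\ell,i}^\top=0$. If $\ell>1$, condition (c) gives $u=0$. If $\ell=1$, then $u=0$ because $V_0$ is the diagonal. This completes the induction.

For $\ell<n$, the first projection of $V_\ell$ is thus surjective and the second is injective. Hence
$$D_\ell\le\dim V_\ell\le\bar D_\ell.\tag{15}$$
This proves the inequalities in part 1. If both networks are reduced, exchanging their roles gives equality of shapes.

**Step 3: weights.** Suppose the shapes are equal. Each $\tau_\ell$ is then a bijection. Every class consists of one head of $\theta$ and one head of $\bar\theta$, and all classes are active.

Theorem 3.1(2) now applies. The spaces $W_\ell$ contain $U_\ell$, and the maps (12) send $W_{\ell-1}$ into $W_\ell$. So Step 2 holds unchanged with $V_\ell=W_\ell$.

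By (15), both projections of $W_\ell$ are bijective for $\ell<n$. Thus
$$W_\ell=\{(u,uG_\ell):u\in\mathbb R^{D_\ell}\}$$
for an invertible $G_\ell$, with $G_0=I$. By (13), $W_n$ is contained in the graph of $G_n=I$.

The value maps and the skip map send $W_{\ell-1}$ into $W_\ell$. Therefore
$$B_{\ell,i}G_\ell=G_{\ell-1}\bar B_{\ell,\tau_\ell(i)},\qquad R_\ell G_\ell=G_{\ell-1}\bar R_\ell.$$
Finally, (14) gives $A_{\ell,i}=G_{\ell-1}\bar A_{\ell,\tau_\ell(i)}G_{\ell-1}^\top$. These are the relations (3). $\square$

### B.3 Proof of Theorem 4.2

The action transforms the products (1) as in (3), so it preserves the function.

Conversely, suppose the functions agree. By Theorem 3.3, after acting by suitable $G_\ell$ and $\tau_\ell$, we may assume that $\omega$ and $\bar\omega$ have the same skip matrices and the same products (1).

Suppose a product $EF=\bar E\bar F$ has rank equal to the common inner dimension. Then $E$ and $\bar E$ have full column rank and the same column space. Hence $\bar E=EJ$ and $\bar F=J^{-1}F$ for an invertible $J$. Applying this to both products in every head puts $\bar\omega$ in the orbit of $\omega$.

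If $R_\ell=\bar R_\ell=I$ for all $\ell$, then (3) gives $G_\ell=G_{\ell-1}$, and $G_0=I$. $\square$

## Appendix C. Sharpness and Single-head Networks

### C.1 Proof of Proposition 3.4

**Part 1.** Take a plain network of constant width. Give each of its first $n-1$ layers the single head $(I,I)$. Give its last layer the heads $(\lambda I,I)$ and $(-\lambda I,I)$, with $\lambda>0$. This network is reduced.

For every $2\times2$ matrix $S$, the sum $\operatorname{softmax}(S)+\operatorname{softmax}(-S)$ is the all-ones matrix. So the output on two tokens does not depend on $\lambda$. The value relations in (3) force every $G_\ell$ to be the identity. Hence the networks with $\lambda=1$ and $\lambda=2$ are not related by (3).

**Part 2.** Put $p=2L$. The theorem of Amitsur & Levitzki (1950) states that
$$\operatorname{St}(P_1,\dots,P_p)=\sum_{\sigma\in\mathcal S_p}\operatorname{sgn}(\sigma)\,P_{\sigma(1)}\cdots P_{\sigma(p)}$$
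vanishes on all real square matrices of size at most $L$.

Let the input consist of blocks $Q_1,\dots,Q_p,K$, each with $p+2$ columns, and one further column $c_\varnothing$. Use $p$ layers with $p$ heads each. The skip matrices copy $Q_1,\dots,Q_p,K$ through the hidden layers, and $R_p=0$. In every layer, head $k$ has attention matrix $P_k=\operatorname{softmax}(Q_kK^\top)$.

The remaining columns produced by layer $\ell$ are indexed by the subsets $S\subseteq\{1,\dots,p\}$ of size $\ell$, and are given by
$$c_S=\sum_{k\in S}(-1)^{|\{j\in S\,:\,j<k\}|}\,P_k\,c_{S\setminus\{k\}}.$$

Condition (a) is clear. Every hidden coordinate is written by a head or by the skip matrix, which gives the weakened form of (b). For (c), the equations $uA_{\ell,k}=uA_{\ell,k}^\top=0$ force the $Q_k$ and $K$ coordinates of $u$ to vanish. The equation $uB_{\ell,k}=0$ forces its $c_S$ coordinates with $k\notin S$ to vanish. Each hidden $S$ omits some $k$, so $u=0$.

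The output is $\operatorname{St}(P_1,\dots,P_p)\,c_\varnothing$, which is zero at all lengths up to $L$.

At length $p+2$, take $K=I$. The $P_k$ are then arbitrary positive stochastic matrices. If the output vanished identically, $\operatorname{St}$ would vanish on all stochastic matrices of this size, by continuity. Let $P_k$ send state $k$ to $k+1$ and every other state to $p+2$. The $(1,p+1)$ entry of $P_{\sigma(1)}\cdots P_{\sigma(p)}$ is $1$ for the identity permutation and $0$ otherwise. So $\operatorname{St}(P_1,\dots,P_p)\ne0$, a contradiction. $\square$

### C.2 Proof of Corollary 3.5

Write $Y^{(\ell)}=(S_{A_\ell}\circ\dots\circ S_{A_1})(X)$, and let $D$ be its width. If $m<n$, layer $m+1$ replaces every row by the mean, and later layers change nothing. This proves that the stated conditions are sufficient. It also shows that $\mathbf 1^\top F=\mathbf 1^\top Y^{(m)}T$ in all cases, where $\mathbf 1$ is the all-ones column.

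Conversely, suppose the functions agree. Inputs with equal rows give $T=\bar T$. We may assume $T\ne0$, $m\ge\bar m$ and $m\ge1$. Form the joint network of the first $m$ and the first $\bar m$ layers, with all value matrices equal to $I$. The first network is reduced, so $U_m$ projects onto $\mathbb R^D$ by Lemma B.1.

Suppose $\bar m<m$. The relation
$$\|\mathbf 1^\top Y^{(m)}T\|^2-\|\mathbf 1^\top\bar Y^{(\bar m)}T\|^2\equiv0$$
has cross block $2TT^\top$ at level $m$. This contradicts Theorem 3.1(1), so $\bar m=m$.

Applying the same theorem to $\|\mathbf 1^\top(Y^{(m)}-\bar Y^{(m)})T\|^2\equiv0$ gives $(u-\bar u)T=0$ on $U_m$. In particular, $U_m\ne\mathbb R^D\times\mathbb R^D$.

Suppose $\ell\le m$ is the first index with $A_\ell\ne\bar A_\ell$. Then $U_{\ell-1}$ is the diagonal, and the two score forms are nonzero and distinct on it. By (†), they lie in different active classes, so $U_\ell=\mathbb R^D\times\mathbb R^D$. In each later layer up to $m$, the forms $uAv^\top$ and $\bar u\bar A\bar v^\top$ are again nonzero and distinct on this full space. Hence $U_m=\mathbb R^D\times\mathbb R^D$, a contradiction. $\square$
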